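# Explaining Random Spanning Trees with a Stable Exact Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional values explain a probabilistic model by evaluating every coalition of features with the same noise. When the output is a graph, this is informative only if a small change of the parameters changes a small part of the sample. We construct such noise for weighted random spanning trees of an arbitrary graph. A single draw yields an exact sample for every vector of edge logits. On $d$ vertices, with logits of range $B$, moving all logits by at most $\eta$ changes the parent of any given vertex with probability $O(\eta(B+\log d)^2)$. The Gumbel-argmax reparameterization, by comparison, can rewrite a constant fraction of the tree when $\eta\approx d^{-1/2}$. The total sensitivity of each edge is within a factor $O((B+\log d)^3)$ of the least that any coupling allows, and a power of $B+\log d$ is unavoidable for parents. The proof rests on a comparison inequality for symmetric Markov chains that involves neither the horizon nor the mixing time.

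## 1. Introduction

Game-theoretic explanations of a model compare its outputs on different coalitions of features. For probabilistic models, Franceschi et al. (2024) compare *samples* of the outputs, generated from shared noise. The resulting distributional values record what a feature changes, such as the class from which and to which it moves a prediction. They treat Bernoulli, Gaussian and categorical outputs. They leave open both the extension to outputs such as graphs and the choice of dependence between payoffs.

These two questions are linked. For a graph we wish to know *which part* a feature changes, so the shared noise must leave the remaining parts in place. It must also reproduce the model's distribution exactly, or the values no longer average to the classical ones.

The basic likelihood on graphs is the weighted random spanning tree, used in structure learning and structured prediction (Meilă & Jaakkola, 2006; Koo et al., 2007). Here the familiar reparameterizations meet only one of the two requirements. Perturbing each edge independently and taking a maximum spanning tree is stable, but in general has the wrong law. Treating each tree as a class and applying Gumbel-argmax is exact, but a change of the winner can replace most of the tree. Reusing the seed of a random-walk sampler is exact too, but one different step may alter the rest of the walk.

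In this work we give a reparameterization that is both exact and stable, on every graph (Section 3). It draws a random walk from coarse times to fine times, one Gumbel-argmax per state, and reads the tree off the first visits. The main step is to show that a $t$-step transition probability is insensitive to the edge weights, however large $t$ is (Lemma 3.3). Section 4 shows which features of the result no coupling can improve. Section 5 gives two applications. Proofs are in the appendices.

## 2. Preliminaries

**Distributional values.** A stochastic game assigns to each coalition $S\subseteq[n]$ a payoff $v(S,\varepsilon)$, where the noise $\varepsilon$ is common to all coalitions. Given a distribution $p^i$ on the coalitions without player $i$, the distributional value and the overall importance of $i$ are
$$\xi_i(v)=v(S\cup i,\varepsilon)-v(S,\varepsilon)\quad\text{for } S\sim p^i,\qquad \iota_i(v)=\mathbb P(\xi_i(v)\neq0).$$

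**Tree likelihoods.** Let $G=(V,E)$ be a connected simple graph with $d\ge2$ vertices and a root $r$. Logits $\theta\in\Theta=[0,B]^E$ define a law on spanning trees,
$$\mu_\theta(T)\propto\exp\Big(\sum_{e\in T}\theta_e\Big).$$
Adding a constant to all logits has no effect, so $B$ only bounds their range. Write $\pi_e(\theta)=\mu_\theta(e\in T)$. The *parent* of $w\ne r$ is its neighbour on the tree path to $r$. Throughout,
$$\Lambda=B+\log(2d),$$
and $C$ denotes absolute constants.

We associate with $\theta$ the symmetric transition matrix
$$P_\theta(u,w)=\exp(\theta_{uw}-\Lambda)\quad\text{for } uw\in E,\tag{1}$$
with the remaining mass on the diagonal. The diagonal entries exceed $1/2$, so the constructions below are defined on a neighbourhood of $\Theta$.

We use three classical facts (see Lyons & Peres, 2016, Chapters 2 and 4).

- **(F1)** Run the chain $P_\theta$ from $r$, and let the parent of each $w\neq r$ be the state just before the first visit to $w$. The resulting tree has law $\mu_\theta$ (Aldous, 1990; Broder, 1989). Steps at which the chain stays put do not affect this.
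- **(F2)** Give the edges conductances $c_e=\exp\theta_e$. Then $\pi_e=c_e/(c_e+c_e')$, where $c'_e$ is the effective conductance between the ends of $e$ in $G-e$. Indicators of distinct edges have nonpositive covariance.
- **(F3)** For an irreducible symmetric chain $P$ on $d$ states, the expected commute time between two states is $d$ times their effective resistance under the conductances $P(u,w)$.

## 3. The tree values

### 3.1. A coarse-to-fine reparameterization

We generate a trajectory $X_0=r,X_1,X_2,\dots$ in the order $1,2,4,3,8,6,5,7,16,\dots$. That is, we leap to the next power of two and then fill the gap by repeated bisection. Each time $t\geq1$ has a *span* $I_t$ and *weights* $\omega_t$ on $V$.

- If $t$ is a power of two, we call it a *leap* and set
$$I_t=(t/2,\infty),\qquad \omega_t(z)=P_\theta^{\lceil t/2\rceil}(X_{\lfloor t/2\rfloor},z).$$
- Otherwise $t$ is a *midpoint*. With $\ell=\ell(t)$ the largest power of two dividing $t$, we set
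$$I_t=(t-\ell,t+\ell),\qquad \omega_t(z)=P_\theta^{\ell}(X_{t-\ell},z)\,P_\theta^{\ell}(z,X_{t+\ell}).$$

We call $s\ne t$ an *ancestor* of $t$ if $t\in I_s$. In that case $I_t\subseteq I_s$, and $s$ is generated before $t$. The weights $\omega_t$ involve only $X_0$ and states at ancestors of $t$. A time $t$ lies in at most $2\log_2(2t)$ spans $I_s$, all with $s<2t$.

**Definition 3.1 (Bisection reparameterization).** The noise $\varepsilon$ consists of independent vectors $\varepsilon_{t,\mathbf x}\in\mathbb R^V$ of i.i.d. standard Gumbel variables. There is one for each time $t$ and each assignment $\mathbf x$ of states to the ancestors of $t$. Set
$$X^\theta_t=\arg\max_z\{\log\omega_t(z)+\varepsilon_{t,\mathbf x}(z)\},$$
where $\mathbf x$ lists the states of $X^\theta$ at the ancestors of $t$. Let $T_\theta$ be the tree that (F1) assigns to $X^\theta$, and let $\mathrm{pa}_\theta$ be its parent map.

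**Definition 3.2 (Tree games).** Suppose a model outputs logits $\theta_S\in\Theta$ on coalition $S$. Its tree game is $v(S,\varepsilon)=T_{\theta_S}$, encoded by one-hot vectors of parents. It contains a categorical game $v_w(S)=\mathrm{pa}_{\theta_S}(w)$ for each $w\neq r$. It also determines a Bernoulli game $v_e(S)=\mathbf 1\{e\in T_{\theta_S}\}$ for each edge.

A state is now decided by logarithmically many draws, and a changed draw affects only its span. The difficulty is that the coarse draws use $P_\theta^t$ for large $t$. Perturbing each step by $\eta$ could in principle perturb $P_\theta^t$ by $\eta t$. Symmetry rules this out. We write $\partial_f=\partial/\partial\theta_f$.

**Lemma 3.3 (Sensitivity is bounded by surprisal).** *Whenever $P^t_\theta(x,y)>0$,*
$$\sum_{f\in E}\big|\partial_f\log P_\theta^t(x,y)\big|\le4\log\frac1{P_\theta^t(x,y)}.\tag{2}$$
*Consequently, if $\|\theta-\theta'\|_\infty\le\eta$, then for all $t,x,y$,*
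$$P^t_{\theta'}(x,y)\ge P^t_\theta(x,y)^{\exp(4\eta)}.\tag{3}$$

The proof, in Appendix A, uses only that the matrix is symmetric with diagonal at least $1/2$.

### 3.2. Properties

For a family of random variables $Y_\theta$, define its sensitivity to the logit of edge $f$ by
$$\mathrm{sens}_f(Y)=\limsup_{h\to0}|h|^{-1}\,\mathbb P(Y_{\theta+h\mathbf 1_f}\ne Y_\theta).$$

**Theorem 3.4 (Exact and stable noise sharing).** *For every $G$, $r$ and $B$, and all $\theta,\theta'\in\Theta$, the following hold with $\eta=\|\theta-\theta'\|_\infty$ and $\pi_e=\pi_e(\theta)$.*

*(i) $T_\theta$ has law $\mu_\theta$. It is computed with an expected number of real arithmetic operations polynomial in $d$ and $\exp B$.*

*(ii) For every vertex $w\neq r$,*
$$\mathbb P\big(\mathrm{pa}_\theta(w)\ne\mathrm{pa}_{\theta'}(w)\big)\le C\Lambda^2\eta.$$
*In particular $\mathbb E|T_\theta\,\triangle\,T_{\theta'}|\le C\Lambda^2\eta\,d$.*

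*(iii) If $\eta\le1$, then for every edge $e$,*
$$\mathbb P(e\in T_\theta\,\triangle\,T_{\theta'})\le C\Lambda^3\eta\,\pi_e(1-\pi_e).$$

*(iv) For every $w\neq r$, $\sum_f\mathrm{sens}_f(\mathrm{pa}(w))\le C\Lambda^2$. For every edge $e$,*
$$2\pi_e(1-\pi_e)\le\sum_f\mathrm{sens}_f(\mathbf 1\{e\in T\})\le C\Lambda^3\pi_e(1-\pi_e).$$
*The lower bound holds for arbitrary couplings, even ones chosen separately for each pair of logit vectors.*

For weights of polynomial range, $\Lambda=O(\log d)$. Part (iv) then says that one noise is optimal up to a polylogarithmic factor, simultaneously for every edge and every $\theta$. It also says that, to first order, changing a uniformly chosen logit by $h$ changes $O(\Lambda^2|h|\,d/|E|)$ parents in expectation.

Averaging over coalitions gives a quantitative null-player property.

**Corollary 3.5.** *Let $\eta_{i,S}=\|\theta_{S\cup i}-\theta_S\|_\infty$. For every coalition structure, $\mathbb E\,\xi_i(v)$ is the classical value of the game of parent probabilities, and*
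$$\iota_i(v_w)\le C\Lambda^2\,\mathbb E_{S\sim p^i}[\eta_{i,S}].$$
*If all $\eta_{i,S}\le1$, then also $\iota_i(v_e)\le C\Lambda^3\,\mathbb E_{S\sim p^i}[\eta_{i,S}\,\pi_e(\theta_S)(1-\pi_e(\theta_S))]$.*

The walk itself is stable as well, with no dependence on $B$ or on the mixing time.

**Proposition 3.6 (Trajectories).** *For every $t\geq1$,*
$$\mathbb P(X^\theta_t\ne X^{\theta'}_t)\le32\log d\,\log_2(2t)\,\|\theta-\theta'\|_\infty.$$

## 4. Some limitations of any reparameterization

Theorem 3.4(ii) loses a power of $\Lambda$, uses the maximum norm, and requires undirected logits. None of these can be avoided, even when only two distributions have to be coupled.

**Proposition 4.1.** *In each case below there are two laws on rooted trees with $d$ vertices such that every coupling changes at least $d/25$ parents in expectation.*

*(i) $L$ is a large odd integer, $d\ge2L^2$, $B=O(L\log L+\log d)$, and $\|\theta-\theta'\|_\infty=L^{-1/2}$.*

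*(ii) $d\ge3$, $B=\log d$, and $\theta,\theta'$ differ in one coordinate, by $1$.*

*(iii) $d$ is large, each child–parent arc has its own logit in $[0,1]$, and all logits change by at most $1/d$.*

Taking $d\le L^L$ in (i) gives $\Lambda=O(L\log L)$. So the factor $\Lambda^2$ in Theorem 3.4(ii) cannot be replaced by $o(\sqrt{\Lambda/\log\Lambda})$. The choice $d=L^L$ shows this already for weights of polynomial range.

## 5. Case studies

**Gumbel-argmax over trees.** Let $G$ consist of $k$ triangles sharing the root, so that $d=2k+1$. Let $\theta=0$, and let a feature add $\eta=k^{-1/2}$ to the logits of the $k$ outer edges. Let $T,T'$ be the trees selected without and with the feature, using one shared Gumbel variable per tree. Write $N(T)$ for the number of outer edges in $T$.

The count $N$ is binomial, with success probability $2/3$ without the feature and $2/3+2\eta/9+O(\eta^2)$ with it. By the central limit theorem, the two laws remain at total variation distance bounded away from zero. Hence $\mathbb P(T\ne T',\,N(T)\ge k/2)$ is bounded away from zero for large $k$.

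A change requires $N(T')>N(T)$. Given $T$ and $N(T')=j>N(T)$, exchangeability of the noise makes $T'$ uniform among trees with $j$ outer edges. The three configurations of a triangle then have probabilities $j/2k$, $j/2k$ and $1-j/k$. For $j\ge k/2$ each is at most $1/2$.

The categorical value therefore credits the feature with changing $\Omega(d)$ parents in expectation. Under Definition 3.1 the figure is $O(\sqrt d\log^2d)$.

**Remark 5.1.** Both reparameterizations give every payoff the correct law. The invariance stated in Remark 3.4 of Franceschi et al. (2024) thus requires that two reparameterizations induce the same *joint* law of payoffs.

**Forests and diverse subsets.** Take a weighted graph with Laplacian $\Delta$, and join each vertex $u$ to a new root with conductance $q_u$. Deleting the root from the random tree leaves a random forest. The children of the root form a determinantal point process with marginal kernel $Q^{1/2}(Q+\Delta)^{-1}Q^{1/2}$, where $Q=\mathrm{diag}(q)$ (Burton & Pemantle, 1993; Avena & Gaudillière, 2018).

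Theorem 3.4(iii) gives an exact reparameterization of these subset models. When all log-conductances move by at most $\eta\le1$, an item with inclusion probability $\pi$ enters or leaves with probability at most $C\Lambda^3\eta\,\pi(1-\pi)$.

## 6. Conclusions

**Related work in XAI and learning.** Shared Gumbel noise underlies the counterfactual models of Oberst & Sontag (2019) and Chatzi et al. (2024), who apply it step by step in time order. Lorberbom et al. (2021) learn alternative categorical couplings. Paulus et al. (2020) and Niepert et al. (2021) perturb the parts of a structure and then optimize, which in general does not reproduce the exponential-family law.

**Related work in probability and algorithms.** For unrooted trees, negative dependence gives good couplings of *two* given laws (Feder & Mihail, 1992; Pemantle & Peres, 2014). These couplings depend on the pair and do not supply a common noise.

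Correlated sampling does supply one (Kleinberg & Tardos, 2002; Angel & Spinka, 2019; Daliri et al., 2024). Its guarantees concern total variation, which saturates near $\eta=d^{-1/2}$ in Section 5. For general metrics, the known guarantee loses a factor logarithmic in the number of outcomes (Li & Anantharam, 2019), which here can be of order $d\log d$. Naor et al. (2025) and Cesari & Colomboni (2026) obtain logarithmic and constant loss for fixed-size subsets, prescribing only the inclusion probabilities. Kumabe & Yoshida (2023) give stable algorithms for approximate minimum spanning trees. We know of no earlier exact reparameterization of random spanning trees of general graphs with polylogarithmic loss.

Filling in a path by midpoints goes back to Lévy's construction of Brownian motion. It has been used for local access to random walks (Biswas et al., 2022) and for distributed sampling of spanning trees (Pemmaraju et al., 2025). The entropy identity behind Lemma 3.3 is a discrete form of one in Föllmer (1985). Benjamini et al. (2015) use entropy to control gradients of the heat kernel, and Schild et al. (2018) bound absolute sums of transfer currents. Those two bounds hold on average. We need the pointwise bound (2) because first visits are atypical times of the walk.

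**Limitations.** We have not determined the best power of $\Lambda$. The running time is polynomial in $d$ only when $B=O(\log d)$. Proposition 4.1 concerns parents. For unrooted edge sets we do not know whether the factor involving $\Lambda$ can be removed. Nor do we know whether *every* single logit, rather than an average one, can have polylogarithmic effect. The argument does not extend to general determinantal or strongly Rayleigh laws, for which we have no substitute for (F1).

**Wrap up.** Random spanning trees admit shared noise that is exact and under which small changes of the logits change few edges. Their distributional values can therefore say which edges a feature alters, while still averaging to the classical values.

## Appendix A. Derivation of the comparison inequality

We prove Lemma 3.3. Write $P=P_\theta$ and
$$Z=P^t(x,y),\qquad a_s(u)=P^s(x,u),\qquad b_s(u)=P^{t-s}(u,y).$$
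For an edge $f=uw$, let $P_f=P(u,w)$ and $\nabla_f g=g(u)-g(w)$. Since $\partial_fP=-P_f(\mathbf 1_u-\mathbf 1_w)(\mathbf 1_u-\mathbf 1_w)^\top$, the product rule gives
$$\partial_fZ=-P_f\sum_{s=0}^{t-1}\nabla_fa_s\,\nabla_fb_{s+1}.\tag{4}$$

For nonnegative numbers $a,a',b,b'$, the product $|a-a'||b-b'|$ factors as
$$\big[|\sqrt a-\sqrt{a'}|(\sqrt b+\sqrt{b'})\big]\cdot\big[|\sqrt b-\sqrt{b'}|(\sqrt a+\sqrt{a'})\big].$$
By the inequality of arithmetic and geometric means, it is at most
$$(b+b')(\sqrt a-\sqrt{a'})^2+(a+a')(\sqrt b-\sqrt{b'})^2.$$
Applying this in (4) yields $\sum_f|\partial_fZ|\le J+J'$, where
$$J=\sum_{s=0}^{t-1}\sum_{f=uw}P_f\big(a_s(u)+a_s(w)\big)\big(\nabla_f\sqrt{b_{s+1}}\big)^2$$
and $J'$ is the same sum with $a_s$ and $b_{s+1}$ exchanged.

To bound $J$, set $H_s=\sum_ua_s(u)b_s(u)\log b_s(u)$, with $0\log0=0$. Then $H_0=Z\log Z$ and $H_t=0$. Let $\mathbb E_u$ and $\mathrm{Var}_u$ refer to the law $P(u,\cdot)$, and put $\mathrm{Ent}_u(g)=\mathbb E_u[g\log g]-\mathbb E_u[g]\log\mathbb E_u[g]$. From $a_{s+1}=a_sP$ and $b_s=Pb_{s+1}$ we obtain
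$$H_{s+1}-H_s=\sum_ua_s(u)\,\mathrm{Ent}_u(b_{s+1}).\tag{5}$$

The inequality $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$, used with $\beta=\mathbb E_u[g]$, gives $\mathrm{Ent}_u(g)\ge\mathrm{Var}_u(\sqrt g)$. Write the variance as half the mean squared difference of two independent draws, and keep only the terms in which one draw equals $u$. Since $P(u,u)\ge1/2$,
$$\mathrm{Var}_u(\sqrt g)\ge\frac12\sum_wP(u,w)\big(\sqrt{g(w)}-\sqrt{g(u)}\big)^2.$$
Summing (5) over $s$ now gives $J\le2Z\log(1/Z)$.

As $P$ is symmetric, exchanging $x$ with $y$ and replacing $s$ by $t-1-s$ turns $J$ into $J'$ and leaves $Z$ unchanged. Hence $J'\le2Z\log(1/Z)$, which proves (2).

The set of positive entries of $P^t_\theta$ does not depend on $\theta$. By (2), the derivative of $\log(1/Z)$ along the segment from $\theta$ to $\theta'$ is at most $4\eta\log(1/Z)$. Grönwall's inequality gives (3). ∎

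## Appendix B. Proofs of Theorem 3.4 and Proposition 3.6

### B.1. Exactness and running time

Let $p_t=\omega_t/\sum_z\omega_t(z)$. By the Markov property, $p_t$ is the conditional law of the state of the chain at time $t$ given the states generated earlier. Gumbel-argmax samples from $p_t$ using a fresh noise vector. So $X^\theta$ is the chain $P_\theta$, and (F1) gives $T_\theta\sim\mu_\theta$.

Every edge has $P_f\ge\exp(-\Lambda)$. By (F3), the time $\tau$ of the first visit to any fixed vertex satisfies
$$\mathbb E\tau\le d^2\exp\Lambda\le\exp(3\Lambda).\tag{6}$$
The expected cover time is thus at most $d\exp(3\Lambda)$. We generate the walk up to the first power of two at which it has covered $V$, computing matrix powers by squaring and drawing noise vectors on demand. This proves (i).

### B.2. A single draw

**Lemma B.1.** *Let $p,q$ be laws with the same finite support, and let $Z\sim p$ and $Y\sim q$ be selected with the same Gumbel vector. For $y\ne z$ in the support,*
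$$\mathbb P(Y=y\mid Z=z)\le\big(q(y)p(z)/q(z)-p(y)\big)_+.$$

*Proof.* The variables $U_x=\exp(-\varepsilon(x))$ are independent standard exponentials, and $Z$ minimizes $U_x/p(x)$. Given $Z=z$, we have $U_z=p(z)U$ and $U_y=p(y)U+U'$, with $U,U'$ independent standard exponentials. The event $Y=y$ requires $U_y/q(y)\le U_z/q(z)$. This reads $U'\le\kappa U$ with $\kappa=q(y)p(z)/q(z)-p(y)$, and has probability at most $\kappa_+$. ∎

Fix $\theta\in\Theta$ and $\delta\in\mathbb R^E$, and write $X=X^\theta$ and $X'=X^{\theta+h\delta}$. Say there is a *split* at $t$ if $X$ and $X'$ agree at all ancestors of $t$ but $X_t\neq X'_t$. If $X_s\ne X'_s$, there is a split at some $t$ with $s\in I_t$. Indeed, among $s$ and its ancestors, take the first one generated at which the walks differ.

Conditionally on $X$, the noise vectors remain independent. Each vector used by $X$ is conditioned only on selecting the corresponding state, and the others keep their original law. This is because prescribing $X$ up to any power of two imposes one separate condition on each vector used.

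For $z$ in the support of $\omega_t$, with weights evaluated along $X$, put
$$\sigma_t(z)=\log\frac1{\omega_t(z)},\qquad g_{t,f}(z)=|\partial_f\log\omega_t(z)|.$$
The derivative is taken with the states at the ancestors held fixed. Applying Lemma 3.3 to each factor of $\omega_t$ gives
$$\sum_fg_{t,f}(z)\le4\sigma_t(z).\tag{7}$$

At a split, both walks use the same noise vector and the same ancestor states. Expand the bound of Lemma B.1 to first order in $h$, noting that the normalizing constants cancel in $q(y)/q(z)$. We obtain
$$\limsup_{h\to0}\frac{\mathbb P(\text{split at }t,\ X'_t=y\mid X)}{|h|}\le p_t(y)\sum_f|\delta_f|\big(g_{t,f}(y)+g_{t,f}(X_t)\big).\tag{8}$$

We also need a crude uniform bound. The entries of $P_\theta^t$ converge to $1/d$, so its positive entries are bounded below uniformly in $t$. By (3), used in both directions, they change by factors $1+O(|h|)$ uniformly in $t$. Lemma B.1 therefore gives a constant $K$, independent of $t$ and $X$, such that for small $|h|$
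$$\mathbb P(\text{split at }t\mid X)\le K|h|.\tag{9}$$

Finally, we record how to pass from rates to finite changes. Suppose that at every point $\vartheta$ of the segment from $\theta$ to $\theta+\delta$,
$$\limsup_{h\to0}|h|^{-1}\mathbb P(Y_{\vartheta+h\delta}\ne Y_\vartheta)\le\kappa.$$
By the triangle inequality, $s\mapsto\mathbb P(Y_{\theta+s\delta}\neq Y_\theta)$ is continuous with all Dini derivatives bounded by $\kappa$. Hence $\mathbb P(Y_{\theta+\delta}\ne Y_\theta)\le\kappa$. We call this *integrating the rate*.

*Proof of Proposition 3.6.* The expectation $\mathbb E\,\sigma_s(X_s)$ is a sum of at most two conditional entropies of $V$-valued variables, so it is at most $2\log d$. By (7) and (8), the rate of a split at $s$ is at most
$$8\|\delta\|_\infty\,\mathbb E\,\sigma_s(X_s)\le16\|\delta\|_\infty\log d.$$
Sum over the at most $2\log_2(2t)$ spans containing $t$, and integrate the rate. ∎

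### B.3. First visits

A parent can change in two ways. The step of the first visit may be redrawn, or a redrawn earlier segment may reach the vertex sooner. The next lemma controls both.

**Lemma B.2.** *Fix $\theta\in\Theta$ and $w\ne r$. There are nonnegative functions $W_f$ of $X$ such that, for every $\delta$ and every event $A$ determined by $X$,*
$$\limsup_{h\to0}\frac{\mathbb P\big(A,\ \mathrm{pa}_{\theta+h\delta}(w)\ne\mathrm{pa}_\theta(w)\big)}{|h|}\le\sum_f|\delta_f|\,\mathbb E[\mathbf 1_AW_f].\tag{10}$$
*Moreover, $W=\sum_fW_f$ satisfies $\|W\|_{L^m}\le Cm(\Lambda+m)^2$ for all $m\ge1$.*

*Proof.* Let $\tau$ be the time of the first visit of $X$ to $w$. Call $t$ *direct* if $I_t$ contains $\tau-1$ or $\tau$. Call $t$ *early* if it is a midpoint with $t+\ell(t)\le\tau-1$. All direct and early times are less than $2\tau$, and at most $4\log_2(2\tau)$ times are direct.

**Which splits matter.** Suppose no direct time splits. Then $X'_{\tau-1}=X_{\tau-1}$ and $X'_\tau=w$. The parent can differ only if $X'_s=w$ for some $s\le\tau-1$. Since $X_s\ne w$, there is a split at some $t$ with $s\in I_t$. The interval $I_t$ contains $s$ but not $\tau-1$, so $t$ is early. A change of parent thus requires a direct split, or an early split at $t$ together with a visit of $X'$ to $w$ during $I_t$.

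Condition on $X$ and on an early split at $t$ with $X'_t=y$. At every other time of $I_t$, the walk $X'$ uses a noise vector whose index has $y\neq X_t$ in position $t$. These vectors are unaffected by the conditioning. So on $I_t$ the walk $X'$ has the law of the chain $P_{\theta+h\delta}$ pinned to $X_{t-\ell},y,X_{t+\ell}$ at times $t-\ell,t,t+\ell$.

For early $t$, let $\beta_t(y)$ be the probability that this pinned chain visits $w$ during $I_t$ when $h=0$. The probability is continuous in $h$. For direct $t$, let $\beta_t(y)=1$. Define
$$W_f=\sum_{t\text{ direct or early}}\ \sum_yp_t(y)\beta_t(y)\big(g_{t,f}(y)+g_{t,f}(X_t)\big).$$
By (8) and a finite union bound, the rate at which the parent changes, given $X$, is at most $\sum_f|\delta_f|W_f$. By (9), the corresponding difference quotients are at most $2K\tau$, which is integrable. The reverse Fatou lemma gives (10).

**A pathwise bound.** Put
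$$\Sigma=\max_{t<2\tau}\sigma_t(X_t),\qquad\rho_t=\sum_yp_t(y)\beta_t(y).$$
For $t<2\tau$, the inequalities $\sum_z\omega_t(z)\ge\omega_t(X_t)$ and $\log x\le x$ give
$$\sigma_t(y)\le\Sigma+\log\frac1{p_t(y)}\le\Sigma+\log(d\tau)+\frac1{d\tau\,p_t(y)}.$$
There are fewer than $2\tau d$ pairs $(t,y)$ in the definition of $W_f$. Hence (7) yields
$$W\le8+4\big(2\Sigma+\log(d\tau)\big)\sum_{t\text{ direct or early}}\rho_t.$$
Let $R_j$ be the sum of $\rho_t$ over early times with $\ell(t)=2^j$. Bounding the number of direct times as above, we get
$$W\le8+4\big(2\Sigma+\log(d\tau)\big)\sum_{j\ge0}\mathbf 1\{\tau\ge2^j\}\,(8+R_j).\tag{11}$$

**The tail of $R_j$.** Condition on the states of $X$ at all multiples of $2^{j+1}$. The spans of the midpoints with $\ell(t)=2^j$ are then filled independently. Each contains a visit to $w$ with a probability $\bar\rho_t$ fixed by the conditioning, and $\bar\rho_t=\rho_t$ whenever $t$ is early.

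The early spans form an initial segment of these spans and contain no visit to $w$. So $R_j>x$ implies that there is no visit in the shortest initial segment with $\sum\bar\rho_t>x$. This has conditional probability $\prod(1-\bar\rho_t)\le\exp(-x)$. Therefore $\|R_j\|_{L^m}\le m$.

**The tails of $\tau$ and $\Sigma$.** By (6), $\mathbb P(\tau\ge x)\le\exp(3\Lambda)/x$. This gives
$$\|\log(d\tau)\|_{L^m}\le4\Lambda+m,\qquad\sum_{j\ge0}\mathbb P(\tau\ge2^j)^{1/m}\le C(\Lambda+m).$$

For fixed times $s<s'$, the event $P_\theta^{s'-s}(X_s,X_{s'})\le\exp(-x)$ has probability at most $d\exp(-x)$, since at most $d$ states can contribute. As $\omega_t(X_t)$ has at most two such factors, $\mathbb P(\sigma_t(X_t)>4x)\le2d\exp(-2x)$. Consequently,
$$\mathbb P(\Sigma>4x)\le\mathbb P(\tau>\exp x)+2\exp(x)\cdot2d\exp(-2x)\le\exp(4\Lambda-x).$$
So $\|\Sigma\|_{L^m}\le16\Lambda+4m$.

Apply the triangle inequality over $j$ in (11), and Hölder's inequality with three exponents $3m$ to each term. The bounds above give $\|W\|_{L^m}\le Cm(\Lambda+m)^2$. ∎

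### B.4. Proof of Theorem 3.4(ii)–(iv)

**Parents.** Take $A$ to be the whole space and $m=1$ in Lemma B.2. Choosing $\delta=\mathbf 1_f$ and summing over $f$ gives the first claim of (iv). For general $\delta$, the rate is at most $C\Lambda^2\|\delta\|_\infty$, and integrating it gives (ii).

**Edges.** We have $\partial_f\pi_e=\mathrm{Cov}(\mathbf 1\{e\in T\},\mathbf 1\{f\in T\})$. These covariances sum to zero over $f$, because $|T|=d-1$. By (F2) they are nonpositive for $f\ne e$. Hence
$$\sum_f|\partial_f\pi_e|=2\pi_e(1-\pi_e).\tag{12}$$
Every coupling has $\mathbb P(e\in T_\theta\triangle T_{\theta'})\ge|\pi_e(\theta)-\pi_e(\theta')|$. This gives the lower bound in (iv).

A bridge belongs to every tree, so for the upper bounds assume that $e$ is not a bridge. In (F2) we then have $1\le c_e\le\exp B$ and $1/d\le c'_e\le d\exp B$. Let $A$ be the less likely of the events $\{e\in T_\theta\}$ and $\{e\notin T_\theta\}$. Its probability $\alpha$ satisfies
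$$\exp(-\Lambda)\le\alpha\le2\pi_e(1-\pi_e).$$
Take $m=1+\log(1/\alpha)\le2\Lambda$. Hölder's inequality gives
$$\mathbb E[\mathbf 1_AW]\le\alpha^{1-1/m}\|W\|_{L^m}\le C\Lambda^3\alpha.\tag{13}$$

The probabilities that $e$ enters and that $e$ leaves differ by the change of $\pi_e$. Therefore
$$\mathbb P(e\in T_\theta\triangle T_{\theta'})\le2\,\mathbb P(A,\ e\in T_\theta\triangle T_{\theta'})+|\pi_e(\theta')-\pi_e(\theta)|.$$
If $e$ enters or leaves, one of its non-root ends changes parent. Apply (10) and (13) to these ends, and (12) to the last term. With $\delta=\mathbf 1_f$, summing over $f$ gives the upper bound in (iv). For general $\delta$, the rate is at most $C\Lambda^3\pi_e(1-\pi_e)\|\delta\|_\infty$.

By (12), $\log(\pi_e(1-\pi_e))$ is $2$-Lipschitz in the maximum norm. So $\pi_e(1-\pi_e)$ varies by a factor of at most $\exp 2$ along a segment with $\eta\le1$. Integrating the rate gives (iii). ∎

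## Appendix C. Proof of Proposition 4.1

**(i)** Let $\lambda=100L$. Take vertices $(l,j)$ for $0\le j\le l\le L$, with root $(0,0)$, and two further vertices $a,b$. Add the following edges.

- For $l<L$, join $(l,j)$ to $(l+1,j)$ and to $(l+1,j+1)$, with conductance $\lambda^l$.
- Join $(L,j)$ to $a$ if $j<L/2$ and to $b$ otherwise, with conductance $\lambda^L$.
- Use the remaining $M\ge d/2$ vertices as the interior of a path from $a$ to $b$, each edge having conductance $(M+1)\lambda^{L+1}$.

Let $\theta$ be the log-conductances. Let $\theta'$ add $L^{-1/2}$ on all edges from $(l,j)$ to $(l+1,j+1)$.

Consider the walk under either vector, ignoring the steps at which it stays put. At each of the layers $1,\dots,L$ it steps back with probability at most $4/\lambda$. From $a$ or $b$, it returns to layer $L$ before crossing the path with probability at most $L/\lambda$, because the path has effective conductance $\lambda^{L+1}$. So, except with probability $0.05$, it descends directly and then crosses the path. In that event, (F1) gives every interior vertex of the path a parent on the side where the walk arrived.

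The choices between the two downward edges can be drawn in advance as $L$ independent bits. A direct descent arrives at $b$ exactly when most of the bits increase $j$. Under $\theta$, such a majority has probability $1/2$. Under $\theta'$, each bit has bias $(1+o(1))/(4\sqrt L)$, so its probability tends to $\mathbb P(\mathcal N(0,1)\le1/2)>0.69$.

For large $L$, an interior vertex therefore has its parent on the side of $b$ with probability at most $0.55$ under $\theta$ and at least $0.63$ under $\theta'$. Every coupling changes at least $0.08M\ge d/25$ parents in expectation.

**(ii)** Take the cycle on $0,1,\dots,d-1$, rooted at $0$. A tree is specified by its missing edge $\{j,j+1\}$, where $0\le j\le d-1$ and vertices are read modulo $d$. Two trees differ in exactly $|j-j'|$ parents. So every coupling costs at least the difference between the two means of $j$.

The probability that an edge is missing is proportional to $\exp(-\theta_e)$. Give the two edges at the root logit $0$ and all others logit $\log d$. By symmetry, the mean of $j$ is $(d-1)/2$. Raising the logit of $\{0,1\}$ to $1$ increases this mean by at least
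$$\frac{d-1}{2}\cdot\frac{1-\exp(-1)}{3}\ge\frac d{25}.$$

**(iii)** Use the same cycle. With all arc logits zero, $j$ is uniform. Now give logit $1/d$ to each arc from a child $u$ to the parent $u-1$. The probability of $j$ becomes proportional to $\exp(j/d)$. As $d\to\infty$, the mean of $j/d$ tends to $1/2$ in the first case and to $1/(\exp(1)-1)>0.58$ in the second. ∎
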